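# A Short Proof of the Risk Bounds for Minimum-Norm Interpolation Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model that interpolates noisy labels can still predict well, even when it is tested on shifted covariates. Mallinar, Zane, Frei and Yu quantified this with finite-sample upper and lower bounds on the variance and bias of the minimum-norm interpolator. Their proof rests on a spectral analysis of leave-one-out Gram matrices. We replace that analysis with a one-line identity, obtained by applying the Gram matrix to a vector orthogonal to the other leading features. Each bound then takes a few lines, and the only probabilistic theorem we quote is the Hanson–Wright inequality. The proof works for every effective-rank threshold above one and puts no upper limit on the dimension. In matrix form, it also gives both variance bounds when the source and target covariances do not commute.

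## 1 Introduction

Overparameterized models are often fitted exactly to noisy data from one distribution and then evaluated on another. The basic theoretical example is the minimum $\ell_2$-norm interpolator (MNI) in linear regression. In-distribution, its overfitting can be benign when the covariance has a few strong "signal" directions and a long, flat tail of "noise" directions [BLLT20, TB23]. Mallinar, Zane, Frei and Yu [MZFY24] extended this theory to covariate shift. Their main theorems bound the target variance and bias from both sides, and lead to a classification of shifts as beneficial or malignant.

These bounds concern the vectors $A^{-1}z_i$, where $z_i$ is the $i$-th whitened feature column and $A=\sum_j\lambda_jz_jz_j^\top$ is the Gram matrix. The difficulty is that the $k$ signal columns can make $A$ arbitrarily ill-conditioned. We deal with them by choosing a vector $w$ that is orthogonal to every signal column other than $z_i$ and satisfies $w^\top z_i=1$. Then

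$$Aw=\lambda_iz_i+Tw,$$

where $T$ involves only noise columns. Both variance bounds come from the resulting inequalities

$$\frac{1}{\lambda_i\|z_i\|+\|Tw\|}\ \le\ \|A^{-1}z_i\|\ \le\ \frac{\|w\|+\|A^{-1}Tw\|}{\lambda_i}.$$

**Summary of contributions.**

- We give a short proof of the variance and bias theorems of [MZFY24]. Appendices A–C contain all of it, including the random matrix estimates.
- We weaken the hypotheses. Any threshold $b>1$ and any $k\le n/2$ are allowed, and the bias upper bound no longer requires $p$ to be at most exponential in $n$.
- We derive tightness and the taxonomy of shifts as consequences, and extend both variance bounds to arbitrary target covariances.

### 1.1 Prior Work and Comparisons to this Work

**The existing proof:** The argument of [MZFY24] adapts [BLLT20, TB23]. It uses the Sherman–Morrison formula to express each variance term as a ratio of quadratic forms in $A_{-i}^{-2}$ and $A_{-i}^{-1}$, where $A_{-i}=A-\lambda_iz_iz_i^\top$. It then bounds the $(k+1)$-st and smallest eigenvalues of $A_{-i}$, and projects $z_i$ onto the bottom eigenspace of $A_{-i}$. The bias lower bound adds an argument that exchanges a signal column with a noise column. Lemmas on eigenvalues, projections and weighted sums are imported from [BLLT20]. Our proof has no inverse-update formula, intermediate eigenvalue, random eigenspace or exchange argument, and all its concentration estimates are instances of one lemma.

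**Other approaches:** Tsigler and Bartlett [TB23] prove in-distribution upper bounds by block algebra, without assuming independent coordinates. Their lower bounds return to the leave-one-out method. Tang, Wu, Fan and Jin [TWFJ24] extend those upper bounds to arbitrary target covariances, with a finer bias estimate than the one considered here. Lecué and Shang [LS22] give a geometric in-distribution analysis, including a lower bound in expectation for Gaussian data. Barzilai and Shamir [BS26] obtain in-distribution upper bounds for general norms by convex duality. For the high-probability subgaussian lower bounds below, the leave-one-out method is the only earlier proof we know.

**Ideas we reuse:** From [BLLT20] we keep the signal–noise split, the two-sided control of the tail Gram matrix, the upper estimate of the tail variance, and the use of Markov's inequality to sum lower bounds. The random signs come from [TB23], and the reduction of the bias to the diagonal of a projection is as in [MZFY24]. Dual vectors like $w$, whose length is the reciprocal of a distance to a subspace, are standard in random matrix theory [TV10]. Projecting a block of rows away from the remaining rows follows [RV09]. Combining Hanson–Wright with a net is also standard; see [RV13].

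## 2 Preliminaries

### 2.1 Source and Target Data

We work in the setting of [MZFY24]. Let $n<p$, and let the source and target covariances be

$$\Sigma_s=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \Sigma_t=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_p),$$

with $\lambda_1\ge\dots\ge\lambda_p>0$ and $\tilde\lambda_i\ge0$.

Call a random variable $\xi$ *standard* if it has mean zero, variance one, and $\mathbb Ee^{s\xi}\le e^{\sigma_x^2s^2/2}$ for all real $s$. The training matrix is $X=Z\Sigma_s^{1/2}\in\mathbb R^{n\times p}$, where $Z$ has independent standard entries and columns $z_1,\dots,z_p$. The labels are $y=X\theta+\varepsilon$. Given $X$, the noise $\varepsilon$ is centered with covariance $v^2I$, where $v>0$.

### 2.2 The Interpolator, Its Variance and Its Bias

Put $A=XX^\top=\sum_j\lambda_jz_jz_j^\top$. The MNI is $\hat\theta(y)=X^\top A^{-1}y$, where $A^{-1}$ means the pseudoinverse if $A$ is singular. Let $Q=I-X^\top A^{-1}X$ be the orthogonal projection onto $\ker X$, and write $\|x\|_M^2=x^\top Mx$.

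For a well-specified target model with parameter $\theta_t$, the excess risk is $\|\hat\theta(y)-\theta_t\|_{\Sigma_t}^2$, and

$$\hat\theta(y)-\theta_t=(\theta-\theta_t)-Q\theta+\hat\theta(\varepsilon).$$

The first term is deterministic. The other two give the bias and the normalized variance:

$$B(\theta)=\|Q\theta\|_{\Sigma_t}^2=\sum_{i=1}^p\tilde\lambda_i(Q\theta)_i^2,\qquad V=\frac{\mathbb E_\varepsilon\|\hat\theta(\varepsilon)\|_{\Sigma_t}^2}{v^2}=\sum_{i=1}^p\tilde\lambda_i\lambda_i\|A^{-1}z_i\|^2. \tag{1}$$

### 2.3 Effective Ranks

For a splitting index $k$, define

$$\rho_k=\frac{\sum_{i>k}\lambda_i}{n\lambda_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2}.$$

Given $b>1$, let $k^*$ be the least $k\ge0$ with $\rho_k\ge b$, when there is one.

## 3 Main Theorems

Fix any $b>1$. Throughout, $c\ge2$ is a sufficiently large constant that depends only on $b$ and $\sigma_x$. We begin with the variance, which is treated in Appendix B.

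**Theorem 3.1 (Variance bounds).** *Let $0\le k\le n/2$. With probability at least $1-2e^{-n/c}$,*

$$V\ \ge\ \underline V:=\frac1{cn}\sum_{i=1}^p\frac{\tilde\lambda_i}{\lambda_i}\min\left(1,\frac{\lambda_i^2}{\lambda_{k+1}^2(\rho_k+1)^2}\right),$$

*and, provided $\rho_k\ge b$,*

$$V\ \le\ \overline V:=c\left(\frac1n\sum_{i\le k}\frac{\tilde\lambda_i}{\lambda_i}+n\,\frac{\sum_{i>k}\tilde\lambda_i\lambda_i}{(\sum_{i>k}\lambda_i)^2}\right).$$

For the bias, let $\bar\theta$ be $\theta$ with its coordinates multiplied by independent uniform signs, independent of $X$. The next theorem is proved in Appendix C.

**Theorem 3.2 (Bias bounds).** *Let $0\le k\le n/2$ and $\rho_k\ge b$. With probability at least $1-2e^{-n/c}$,*

$$\mathbb E_{\bar\theta}B(\bar\theta)\ \ge\ \underline B:=\frac1c\left(\sum_{i\le k}\frac{\tilde\lambda_i\theta_i^2}{\big(1+\frac{\lambda_i}{\lambda_{k+1}\rho_k}\big)^2}+\sum_{i>k}\tilde\lambda_i\theta_i^2\right)$$

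*and*

$$B(\theta)\ \le\ \overline B:=c\,\|\theta\|^2\sum_{i=1}^p\frac{\tilde\lambda_i}{1+\frac{\lambda_i}{\lambda_{k+1}\rho_k}}.$$

These statements contain Theorems 3.1 and 3.2 of [MZFY24]. In particular, $b$ may be any universal constant, such as $2$, and $c$ then depends on $\sigma_x$ alone.

Comparing the bounds term by term gives the following result; see Appendix D.

**Theorem 3.3 (Tightness).** *If $k=k^*$, then $c^{-2}(1+b)^{-2}\,\overline V\le\underline V\le\overline V$. If $\rho_k\ge b$ and $\theta,\Sigma_t$ are nonzero, then*

$$\frac{\min\{\theta_i^2:\tilde\lambda_i>0\}}{c^2\|\theta\|^2\big(1+\frac{\lambda_1}{b\lambda_{k+1}}\big)}\ \le\ \underline B/\overline B\ \le\ 1.$$

The tightness proof in [MZFY24] also takes $k=k^*$. The bias ratio printed there omits the factor $c^{-2}$, which comes from the definitions, and minimizes over the nonzero $\theta_i$. That range has to be changed: a target supported on a coordinate where $\theta_i=0$ has $\underline B=0<\overline B$.

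### 3.1 Beneficial and Malignant Shifts

Suppose $\tilde\lambda_i=\alpha\lambda_i$ for $i\le k$ and $\tilde\lambda_i=\beta\lambda_i$ for $i>k$, with $\alpha,\beta\ge0$. Let $\Delta$ be the variance for this target minus the variance for $\Sigma_t=\Sigma_s$. The shift is *beneficial* for the variance if $\Delta<0$, and *malignant* if $\Delta>0$. Appendix E proves a finite-sample form of the taxonomy in [MZFY24].

**Theorem 3.4 (Multiplicative shifts).** *Let $1\le k\le n/2$, $\rho_k\ge b$ and $c'=c^2(1+b)^2$. With probability at least $1-4e^{-n/c}$, the following hold for all $(\alpha,\beta)\ne(1,1)$.*

1. *If $\alpha,\beta\le1$, then $\Delta<0$. If $\alpha,\beta\ge1$, then $\Delta>0$.*
2. *(Mild overparameterization.) If $|\beta-1|\,n/R_k>c'|\alpha-1|\,k/n$, then $\Delta$ has the sign of $\beta-1$.*
3. *(Severe overparameterization.) If $k=k^*$ and $|\alpha-1|\,k/n>c'|\beta-1|\,n/R_k$, then $\Delta$ has the sign of $\alpha-1$.*

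The condition $k=k^*$ enters the proof in [MZFY24] through tightness. Appendix E shows that it cannot simply be dropped.

### 3.2 Non-Commuting Covariances

The next extension is proved in Appendix F and is not needed for the results above. Upper bounds for general targets were already obtained in [TWFJ24]; the addition here is the matching lower bound.

**Theorem 3.5 (Arbitrary target covariance).** *For $1\le k\le n/c$, Theorem 3.1 holds for every positive semidefinite $\Sigma_t$, with $\tilde\lambda_i:=(\Sigma_t)_{ii}$.*

## 4 Conclusion and Future Work

The risk bounds for the MNI follow from three facts. Each whitened column has length of order $\sqrt n$. It stays at distance of order $\sqrt n$ from the span of the other signal columns. The tail Gram matrix is comparable to a multiple of the identity when $\rho_k\ge b$. One test vector per coordinate converts these facts into two-sided bounds.

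We have not closed the gap between the bias bounds. Doing so requires control of the off-diagonal entries of $Q$, for which the matrix identity of Appendix F may be useful.

## A Technical lemmas

Constants, including those hidden in $\lesssim$ and $\gtrsim$, depend only on $b$ and $\sigma_x$. An event is *likely* if it fails with probability at most $Ce^{-n/C}$ for such a constant $C$. An intersection of $O(n)$ likely events is likely, and in proving an event likely we may assume that $n$ exceeds any given constant. Since $\min(1,Ce^{-n/C})\le2e^{-n/c}$ for large $c$, it suffices to show that the bounds in Theorems 3.1 and 3.2 are likely.

We abbreviate

$$\tau=\frac1n\sum_{j>k}\lambda_j=\lambda_{k+1}\rho_k,\qquad \gamma=\tau+\lambda_{k+1},\qquad T_i=\sum_{j>k,\ j\ne i}\lambda_jz_jz_j^\top.$$

We quote two textbook facts.

- **Hanson–Wright** [RV13, Theorem 1.1]. There is $\kappa=\kappa(\sigma_x)>0$ such that, for a vector $\xi$ with independent standard coordinates, a fixed matrix $M\neq0$ and $s>0$,
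$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>s\big)\le2\exp\left(-\kappa\min\left(\frac{s^2}{\|M\|_F^2},\frac{s}{\|M\|}\right)\right).$$
- **Nets** [Ver12, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|H\|\le2\max_{u\in\mathcal N}|u^\top Hu|$ for every symmetric $H$.

**Lemma A.1.** *Let $K=32/\kappa$. Suppose $G$ has $d$ rows and independent standard entries, $M\succeq0$ is fixed, and $t\ge d$. With probability at least $1-2e^{-t}$,*

$$\|GMG^\top-(\operatorname{tr}M)I\|\le\tfrac12\operatorname{tr}M+Kt\|M\|.$$

*Proof.* Assume $M\ne0$, and let $s$ be half the right-hand side. Then $\|M\|_F^2\le\|M\|\operatorname{tr}M\le4s\|M\|$, so the minimum in Hanson–Wright is at least $s/(4\|M\|)\ge Kt/8$. For a unit vector $u$, the vector $G^\top u$ has independent standard coordinates. Hence $|u^\top GMG^\top u-\operatorname{tr}M|\le s$ except with probability $2e^{-4t}$. Take a union bound over the at most $9^d\le e^{3t}$ points of $\mathcal N$. ∎

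**Lemma A.2.** *Let $k\le n/2$. There is a constant $L\ge1$ such that, for each $i\le p$, the event $E_i$ that all of the following hold is likely, uniformly in $i$.*

1. *$\|z_i\|^2\le Ln$ and $\|T_i\|\le Ln\gamma$.*
2. *There is a vector $w_i$ with $\|w_i\|^2\le8/n$, $w_i^\top z_i=1$, and $w_i^\top z_j=0$ for all $j\le k$ with $j\ne i$.*
3. *If $\rho_k\ge b$, then $T_i\succeq(n\gamma/L)I$.*

*Proof.* Write $T_i=ZDZ^\top$, where $D$ is $\Sigma_s$ with diagonal entries $1,\dots,k$ and $i$ set to zero. Then $\|D\|\le\lambda_{k+1}$ and $n\tau-\lambda_{k+1}\le\operatorname{tr}D\le n\tau$.

*Part 1.* Apply Lemma A.1 with $t=n$ to $(G,M)=(z_i^\top,I)$ and to $(G,M)=(Z,D)$.

*Part 2.* Condition on the columns other than $z_i$. Let $\Pi$ project onto the orthogonal complement of $\{z_j:j\le k,\ j\ne i\}$, so $\operatorname{tr}\Pi\ge n/2$. By Lemma A.1 with $(G,M)=(z_i^\top,\Pi)$ and $t=n/(8K)$, it is likely that $\|\Pi z_i\|^2\ge n/8$. Take $w_i=\Pi z_i/\|\Pi z_i\|^2$.

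*Part 3.* Put $\eta=(b-1)/(4K)$, and split the rows into $m\le\lceil2/\eta\rceil$ nonempty blocks of size at most $\eta n$. Fix a block $J$ and condition on the other rows. Let $P$ project onto the orthogonal complement of the rows of $ZD^{1/2}$ outside $J$, and set $M=D^{1/2}PD^{1/2}$. Since $I-P$ has rank at most $n-1$,

$$\|M\|\le\lambda_{k+1},\qquad \operatorname{tr}M\ge\operatorname{tr}D-(n-1)\lambda_{k+1}\ge n(\tau-\lambda_{k+1}).$$

Apply Lemma A.1 to the block $G=Z_J$ with $t=\eta n$. As $\rho_k\ge b$, we have $Kt\|M\|\le\frac n4(\tau-\lambda_{k+1})$. So it is likely that, for all $u\in\mathbb R^n$,

$$u^\top T_iu\ \ge\ \|PD^{1/2}Z^\top u\|^2=u_J^\top Z_JMZ_J^\top u_J\ \ge\ \tfrac n4(\tau-\lambda_{k+1})\|u_J\|^2.$$

Average over the $m$ blocks and use $\tau-\lambda_{k+1}\ge\frac{b-1}{b+1}\gamma$. ∎

The blocks serve only to reach every $b>1$. If $b$ may depend on $\sigma_x$, as in [BLLT20], then one block with $P=I$ is enough.

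## B Proof of variance bounds

On $E_i$, the choice of $w_i$ gives

$$\boxed{\,Aw_i=\lambda_iz_i+T_iw_i\,},\qquad\text{with}\quad\|T_iw_i\|\lesssim\sqrt n\,\gamma. \tag{2}$$

### B.1 Upper bound

Let $\rho_k\ge b$. On $E_i$ we have $A\succeq T_i\succeq(n\gamma/L)I$, so (2) yields

$$\lambda_i\|A^{-1}z_i\|=\|w_i-A^{-1}T_iw_i\|\lesssim n^{-1/2}. \tag{3}$$

Work on the likely event $E_1\cap\dots\cap E_{k+1}$. In (1), use (3) for $i\le k$ and $\|A^{-1}\|\le L/(n\tau)$ for $i>k$:

$$V\lesssim\frac1n\sum_{i\le k}\frac{\tilde\lambda_i}{\lambda_i}+\frac1{(n\tau)^2}\sum_{i>k}\tilde\lambda_i\lambda_i\|z_i\|^2.$$

Let $S=\sum_{i>k}\tilde\lambda_i\lambda_i$. The last sum is a diagonal quadratic form in the entries of $Z$, with trace $nS$ and norm at most $S$. By Lemma A.1 with $d=1$ and $t=n$, it is likely at most $(K+2)nS$. Since $n\tau=\sum_{i>k}\lambda_i$, this is the upper bound. ∎

### B.2 Lower bound

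Here $\rho_k$ is arbitrary. The column $z_i$ lies in the range of $A$, so on $E_i$, (2) gives

$$1=w_i^\top z_i=(Aw_i)^\top A^{-1}z_i\lesssim\sqrt n\,(\lambda_i+\gamma)\,\|A^{-1}z_i\|.$$

As $\lambda_i+\gamma\le2\max(\lambda_i,\gamma)$, it follows that

$$V\gtrsim\sum_ia_i\mathbf 1_{E_i},\qquad a_i=\frac1n\,\frac{\tilde\lambda_i}{\lambda_i}\min\left(1,\frac{\lambda_i^2}{\gamma^2}\right).$$

For any deterministic weights $a_i\ge0$, Markov's inequality applied to $\sum_ia_i\mathbf 1_{E_i^c}$ shows that

$$\mathbb P\Big(\sum_ia_i\mathbf 1_{E_i}<\tfrac12\sum_ia_i\Big)\le2\max_i\mathbb P(E_i^c). \tag{4}$$

Hence it is likely that $V\gtrsim\sum_ia_i$. Since $\gamma=\lambda_{k+1}(\rho_k+1)$, this is the lower bound. ∎

## C Proof of bias bounds

Let $\rho_k\ge b$ and put $q_i=(1+\lambda_i/\tau)^{-1}$. Then $\tau\le\gamma\le2\tau$, and $q_i\ge\frac12$ for $i>k$. Because $Q$ is an orthogonal projection,

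$$\|Qe_i\|^2=Q_{ii}=1-\lambda_iz_i^\top A^{-1}z_i\in[0,1].$$

We show that $Q_{ii}$ is comparable to $q_i$ on $E_i$.

### C.1 Upper bound

On $E_i$, (2) and (3) give

$$Q_{ii}=z_i^\top(w_i-\lambda_iA^{-1}z_i)=(A^{-1}z_i)^\top T_iw_i\lesssim\tau/\lambda_i.$$

Thus $Q_{ii}\lesssim\min(1,\tau/\lambda_i)\le2q_i$. For $i>k$ no event is needed, since $Q_{ii}\le1\le2q_i$. On the likely event $\bigcap_{i\le k}E_i$, Cauchy–Schwarz now gives

$$B(\theta)=\sum_i\tilde\lambda_i\langle Qe_i,\theta\rangle^2\le\|\theta\|^2\sum_i\tilde\lambda_iQ_{ii}\lesssim\|\theta\|^2\sum_i\tilde\lambda_iq_i.\qquad∎$$

### C.2 Lower bound

On $E_i$, let $u=A^{-1}z_i$ and $s=z_i^\top u>0$. Since $A\succeq\lambda_iz_iz_i^\top+T_i$ and $s^2\le Ln\|u\|^2$,

$$s=u^\top Au\ge\lambda_is^2+\frac{n\tau}{L}\|u\|^2\ge\Big(\lambda_i+\frac{\tau}{L^2}\Big)s^2.$$

So $s\le(\lambda_i+\tau/L^2)^{-1}$, and therefore $Q_{ii}=1-\lambda_is\ge q_i/L^2$. Averaging over the signs removes the cross terms:

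$$\mathbb E_{\bar\theta}B(\bar\theta)=\sum_{i,j}\tilde\lambda_iQ_{ij}^2\theta_j^2\ \ge\ \sum_i\tilde\lambda_i\theta_i^2Q_{ii}^2\ \gtrsim\ \sum_i\tilde\lambda_i\theta_i^2q_i^2\,\mathbf 1_{E_i}.$$

Apply (4) with $a_i=\tilde\lambda_i\theta_i^2q_i^2$, and use $q_i\ge\frac12$ for $i>k$. ∎

## D Proof of tightness

We compare corresponding summands with $\tilde\lambda_i>0$, leaving aside the prefactors $1/c$ and $c$.

**Variance.** Since $\rho_k\ge b$, we have $\gamma\le(1+1/b)\tau$. For $i>k$, the ratio of the lower summand to the upper one is $\tau^2/\gamma^2\in[(1+b)^{-2},1]$. For $i\le k$ it is $\min(1,\lambda_i^2/\gamma^2)$. If $k=k^*\ge1$, then $\rho_{k-1}<b$ gives $\tau<b\lambda_k$, and hence $\gamma<(1+b)\lambda_k$. So this ratio lies in the same interval.

**Bias.** The ratio is $q_i\theta_i^2/\|\theta\|^2$ for $i\le k$ and $q_i^{-1}\theta_i^2/\|\theta\|^2$ for $i>k$. In both cases it lies between $q_1\theta_i^2/\|\theta\|^2$ and $2$. Finally, $q_1\ge(1+\lambda_1/(b\lambda_{k+1}))^{-1}$ and $c^2\ge2$. ∎

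## E Proof of the taxonomy of shifts

Let $V_1$ and $V_2$ be the variances for $(\alpha,\beta)=(1,0)$ and $(0,1)$. By (1), we have the exact relation

$$\Delta=(\alpha-1)V_1+(\beta-1)V_2.$$

Apply Theorem 3.1 to these two targets and use the comparison in Appendix D. With probability at least $1-4e^{-n/c}$,

$$0<V_1\le c\,\frac kn,\qquad \frac{c}{c'}\,\frac n{R_k}\le V_2\le c\,\frac n{R_k},$$

and also $V_1\ge\frac{c}{c'}\frac kn$ if $k=k^*$. Positivity gives part 1. The hypothesis of part 2 gives $|\beta-1|V_2>|\alpha-1|V_1$, and that of part 3 gives the reverse inequality. ∎

To see why part 3 needs a condition on $k$, take $\Sigma_s=I$, $p=n^3$ and $k=1$. Then $n/R_k=o(k/n)$. However, Theorem 3.1 with splitting index $k^*=0$ gives $V_1\lesssim n^{-5}$ and $V_2\gtrsim n^{-2}$. For fixed $\alpha$, fixed $\beta\ne1$ and large $n$, the sign of $\Delta$ is therefore that of $\beta-1$.

## F Proof for non-commuting covariances

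Let $a$ range over the $p$ columns of $\Sigma_s^{1/2}\Sigma_t^{1/2}$. Then

$$V=\|A^{-1}X\Sigma_t^{1/2}\|_F^2=\sum_a\|A^{-1}Za\|^2,\qquad \sum_aa_i^2=\lambda_i\tilde\lambda_i.$$

Since $k\ge1$, the matrix $T_1$ is the whole tail Gram matrix. We work on $E_1$.

Fix $a$ and write $(a_i)_{i>k}=rh$, with $r\ge0$ and $h$ a unit vector. Put

$$G=\Big[z_1,\dots,z_k,\ \sum_{i>k}h_iz_i\Big],\qquad\bar a=(a_1,\dots,a_k,r)^\top,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k,0).$$

Then $Za=G\bar a$ and $A=G\Lambda G^\top+T_1$, and $G$ has independent standard entries. Apply Lemma A.1 to $G^\top$ with $M=I$ and $t=n/(4K)\ge k+1$. It is likely that $\frac n4I\preceq G^\top G\preceq2nI$. On this event, $W=G(G^\top G)^{-1}$ has norm at most $2/\sqrt n$ and satisfies the matrix form of (2):

$$AW=G\Lambda+T_1W. \tag{5}$$

**Upper bound.** Let $\rho_k\ge b$. For any one such $G$, (5) gives $\|A^{-1}G\Lambda\|=\|W-A^{-1}T_1W\|\lesssim n^{-1/2}$. The matrix $G\Lambda$ does not depend on $a$. Hence, for all $a$ simultaneously,

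$$\|A^{-1}Za\|^2\lesssim\frac1n\sum_{i\le k}\frac{a_i^2}{\lambda_i^2}+\frac1{(n\tau)^2}\Big\|\sum_{i>k}a_iz_i\Big\|^2.$$

Sum over $a$. The quadratic form $\sum_a\|\sum_{i>k}a_iz_i\|^2$ consists of $n$ identical positive semidefinite blocks, one for each row of $Z$, each with trace $S=\sum_{i>k}\tilde\lambda_i\lambda_i$. It thus has trace $nS$ and norm at most $S$, and we finish as in Appendix B.1.

**Lower bound.** By (5), $\|AW(\Lambda+\gamma I)^{-1}\|\lesssim\sqrt n$. Since $\bar a=W^\top Za=(AW)^\top A^{-1}Za$,

$$n\|A^{-1}Za\|^2\gtrsim\|(\Lambda+\gamma I)^{-1}\bar a\|^2\ge\sum_{i=1}^p\frac{a_i^2}{(\lambda_i+\gamma)^2}.$$

For each $a$ this holds on a likely event. Summing over $a$ by the Markov argument in (4), it is likely that

$$V\gtrsim\frac1n\sum_{i=1}^p\frac{\tilde\lambda_i\lambda_i}{(\lambda_i+\gamma)^2}\ \ge\ \frac1{4n}\sum_{i=1}^p\frac{\tilde\lambda_i}{\lambda_i}\min\left(1,\frac{\lambda_i^2}{\gamma^2}\right).\qquad∎$$
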